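# Early-Stopped EM Learns Gaussian Process Priors at a Near-Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) prior can be fitted to sparse historical datasets by running Expectation-Maximization (EM) on an unrestricted mean and covariance. The likelihood is not concave, the parameters may outnumber the observations, and the maximum likelihood estimate can be inconsistent. We prove that the algorithm nevertheless succeeds if it is stopped early. Start EM at a Matérn prior of smoothness $\nu>D/2$ on $[0,1]^D$, and let $S$ datasets of fixed size come from a possibly non-Gaussian process that is at least as smooth as this prior. With high probability, for every $t\le S/\log^9 S$, the $t$-th iterate has excess log loss $O(t^{-2\nu/(2\nu+D)})$ relative to the best GP. At the last such iterate, this is minimax optimal among all predictors, up to a logarithmic factor. The guarantee needs no penalty, damping, sample splitting or warm start, and it is uniform over all sufficiently fine reference sets.

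## 1. Introduction

The predictions of a GP are only as good as its prior. When many related datasets are available, the prior can be learned from them. Lin et al. (2026), building on Schwaighofer et al. (2004), call the result an *Empirical GP*. For sparse and irregular observations, they fit a free mean vector and covariance matrix on a reference set by EM, and extend both to the whole domain with a base kernel.

Their convergence theory concerns completely observed sample paths, where EM is not needed. It leaves open whether the algorithm used for sparse data learns the right prior, and how much data it requires.

Two obstacles stand in the way. First, the objective is not concave, and the base prior may be far from the truth, even mutually singular with it. Second, maximizing the objective can be the wrong goal. If every observed input is a reference point, the maximizer memorizes the data and has almost no prior variance. A guarantee must therefore follow the trajectory of EM itself.

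This paper gives such a guarantee. Its contributions are the following.

1. We prove a finite-sample bound for every EM iterate up to a nearly linear number of iterations. The mean and covariance are both learned, and the same data are reused at each step.
2. We deduce that about $S$ iterations on $S$ datasets attain the minimax rate, up to logarithms. The exponent is that of regression on a *single* function drawn from the base prior.
3. We cover non-Gaussian processes, datasets confined to fragments of the domain, and arbitrarily large reference sets, including one for which maximum likelihood is inconsistent.

To our knowledge, this is the first statistical convergence rate for EM as a nonparametric estimator of a GP prior.

## 2. Related Work

**Learning Priors by EM.** The updates go back to random-effects models (Laird & Ware, 1982). James et al. (2000) use a reduced-rank version for sparse curves. Paul & Peng (2009) obtain rates for a finite-rank likelihood estimator, but not for EM iterates.

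**Convergence of EM.** General theory gives monotonicity and stationarity (Dempster et al., 1977; Wu, 1983; Kunstner et al., 2021), or statistical accuracy from a good initialization (Balakrishnan et al., 2017). Global guarantees are known for particular parametric models, such as two-component mixtures (Xu et al., 2016; Daskalakis et al., 2017).

**Sparse Functional Data.** For $D=1$ and Sobolev sample paths, Cai & Yuan (2010) attain our exponent in squared $L^2$ loss, with fewer logarithms, by penalized least squares. Recent rates for other classes and estimators are due to Gupta & Sriperumbudur (2026), Terada & Yara (2026) and Yan & Yao (2026). These methods fit products of observations. The exponent itself is thus familiar; our contribution is that unpenalized EM attains it.

**Early Stopping.** Stopping rules are well understood for convex losses (Raskutti et al., 2014; Vaškevičius et al., 2020). Section 3.4 explains which ideas carry over.

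## 3. Early-Stopped Empirical Gaussian Processes

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^D$ and fix $n\ge2$. A dataset consists of inputs $X=(x_1,\dots,x_n)$ and outputs $y_a=f(x_a)+\varepsilon_a$. The random function $f$, the vector $X$ and the noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent. The noise level is known, and we rescale to $\sigma=1$. We observe $S$ i.i.d. datasets.

Let $m$ and $k$ be the mean and covariance of $f$, and let $m_X$ and $K_X$ be their values on $X$. Among GPs, $\mathcal{GP}(m,k)$ has the smallest expected log loss on a new dataset. The excess log loss of $\mathcal{GP}(\hat m,\hat k)$ is
$$
\operatorname{Reg}(\hat m,\hat k)=\mathbb E_X\,D_{\rm KL}\big(\mathcal N(m_X,K_X+I)\,\big\|\,\mathcal N(\hat m_X,\hat K_X+I)\big).
$$
This holds for non-Gaussian $f$ too, because Gaussian log densities are quadratic.

The base kernel $k_0$ is Matérn with smoothness $\nu>D/2$ and any fixed amplitude and lengthscale. Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^{\nu+D/2}(\mathcal X)$, with an equivalent norm. Put
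$$
\theta=\frac{D}{2\nu+D}<\frac12 .
$$
We assume the following for some $L\ge1$.

- **(A1) Tails.** The paths of $f$ are continuous, and $\mathbb E\exp(f(x)^2/L)\le2$ for all $x$.
- **(A2) Smoothness.** For all $t\ge1$, $\ \mathbb E\inf_{h\in H}\{\|h\|_H^2+t\|f-h\|_2^2\}\le Lt^\theta$.
- **(A3) Coverage.** Each $x_a$ has density at most $L$. On the band $\{|x-x'|\le1/L\}$, the law of $(x_1,x_2)$ is at least $1/L$ times Lebesgue measure.

Condition (A2) says that $f$ is as smooth in mean square as a draw from the base prior. It holds for Matérn processes of smoothness at least $\nu$ with any hyperparameters. By interpolation, it also holds for every process with $\mathbb E\|f\|_{H^\nu}^2<\infty$.

Condition (A3) permits dependent inputs. For example, each dataset may be confined to one of two overlapping intervals, as in Figure 4 of Lin et al. (2026).

### 3.2 The Algorithm

Let $Z\subset\mathcal X$ be a set of $M$ reference points, with fill distance $h_Z=\sup_x\min_{z\in Z}|x-z|$. Define
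$$
\phi(x)=k_0(Z,Z)^{-1/2}k_0(Z,x)\in\mathbb R^M,
$$
and let $\Phi$ have rows $\phi(x_a)^\top$. After a linear change of variables, the working model of Lin et al. is $y=\Phi w+\varepsilon$ with $w\sim\mathcal N(\mu,\Sigma)$.

Start at the base prior, $\mu_0=0$ and $\Sigma_0=I$. The E-step computes the posterior $\mathcal N(w_i,\Sigma^{(i)})$ of $w$ for dataset $i$ under $(\mu_t,\Sigma_t)$. The M-step sets
$$
\mu_{t+1}=\frac1S\sum_iw_i,\qquad
\Sigma_{t+1}=\frac1S\sum_i\Big[\Sigma^{(i)}+(w_i-\mu_{t+1})(w_i-\mu_{t+1})^\top\Big].
$$
Their residual interpolation then gives the prior
$$
m_t(x)=\mu_t^\top\phi(x),\qquad k_t(x,x')=k_0(x,x')+\phi(x)^\top(\Sigma_t-I)\phi(x').
$$

### 3.3 Theoretical Results

All proofs are in Appendix A.

**Theorem 1.** *Assume (A1)–(A3). There are constants $C$ and $S_0$, depending only on $k_0,D,n,L$, such that for $S\ge S_0$ the following holds with probability at least $1-1/S$. For every $1\le t\le S/\log^9S$ and every finite $Z$ with $h_Z\le Lt^{-1/(2\nu+D)}$,*
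$$
\operatorname{Reg}(m_t,k_t)\le C\,t^{-2\nu/(2\nu+D)}.
$$
*The same bound holds for $\|m_t-m\|_2^2$ and for $\mathbb E_X[(k_t-k)(x_1,x_2)^2]$.*

Stopping at $t=\lfloor S/\log^9S\rfloor$ gives regret $O\big((\log^9S/S)^{2\nu/(2\nu+D)}\big)$. A grid of about $S^\theta$ points suffices, and refining it never weakens the bound. Since the event is uniform in $Z$, the reference set may depend on the data.

No method has a better exponent, even if it is told the mean and may use non-Gaussian predictions. This follows from a standard argument.

**Proposition 2.** *Let the inputs be i.i.d. uniform and let $S$ be large. For every rule that maps $S$ datasets to a conditional density $\hat q(y\mid X)$, there is a centered GP satisfying (A1) and (A2) under which*
$$
\mathbb E\,D_{\rm KL}\big(\mathcal N(0,K_X+I)\,\|\,\hat q(\cdot\mid X)\big)\ge c\,S^{-2\nu/(2\nu+D)}.
$$

Theorem 1 is a property of the iterates that the maximizer of the likelihood does not share.

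**Proposition 3.** *Assume (A1)–(A3), $k\not\equiv0$, and almost surely distinct inputs. Let $Z$ consist of all observed inputs. The likelihood has a unique maximizer over $\mu$ and $\Sigma\succeq0$. Almost surely, the regret of the resulting GP stays bounded away from zero as $S\to\infty$.*

### 3.4 Relation to Similar Approaches

Our potential function is the divergence from a comparator prior to the current iterate. Csiszár & Tusnády (1984) used this idea for convex problems such as fitting mixture weights. Vaškevičius et al. (2020) combined it with localized complexity bounds for mirror descent. Our comparator is modeled on those used in GP regression (Seeger et al., 2008; van der Vaart & van Zanten, 2011).

Three further arguments are needed here.

First, the loss is not convex and there is no step size to tune. We show that observation noise damps EM enough for the potential to decrease, up to a small error, with constants independent of $M$.

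Second, the potential penalizes large variances only logarithmically, so its sublevel sets contain priors that overfit. An identity for the precision matrices bounds the divergence of the iterate from the base prior, which penalizes them linearly.

Third, this bound alone leaves too large a class for our deviation estimate. Accuracy on and near the diagonal of the kernel limits the variance at every spatial scale. This shrinks the class enough to close an induction over $t$.

## 4. Conclusion

For an Empirical GP, the number of EM iterations acts as the regularization parameter. Started from a Matérn prior and stopped after nearly $S$ steps, the algorithm learns the best Gaussian approximation of the data-generating process at the minimax rate, up to logarithms.

**Limitations and Future Work.** The constants depend on $n$, so the result concerns the sparse regime. We assume a known noise level, $\nu>D/2$, and a process no rougher than the base prior. Regret is measured under the historical input distribution, so we make no claim about correlations between regions that are never observed together. We have not optimized the constants or the power of the logarithm.

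## A. Theory

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $k_0,D,n,L$. They never depend on $Z$, $t$ or $S$. We write $A\asymp I$ if $cI\preceq A\preceq CI$.

Let $P$ denote expectation over a new dataset, and $P_S$ the average over the observed ones. The operator norm is $\|\cdot\|$. For a matrix function of $X$, set $\|\Gamma\|_P^2=P\|\Gamma\|_F^2$.

### A.1 Second-Moment View

Encode $(\mu,\Sigma)$, with $\Sigma\succ0$, as the *state*
$$
\Theta=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.
$$
Put $z=(1,y)$ and $W=\operatorname{diag}(1,\Phi)$. Under the working model, the second moment of $z$ given $X$ is
$$
\mathbf C_\Theta=W\Theta W^\top+\operatorname{diag}(0,I).
$$
The true second moment is $\mathbf C_*=\mathbb E[zz^\top\mid X]\asymp I$.

The posterior mean of $(1,w)$ is $\Theta W^\top\mathbf C_\Theta^{-1}z$, and its posterior covariance is $\Theta-\Theta W^\top\mathbf C_\Theta^{-1}W\Theta$. Writing $\mathbf C_s=\mathbf C_{\Theta_s}$, EM therefore becomes $\Theta_0=I$ and
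$$
\Theta_{s+1}=\Theta_s+\Theta_sG_s\Theta_s,\qquad
G_s=P_S\big[W^\top\mathbf C_s^{-1}(zz^\top-\mathbf C_s)\mathbf C_s^{-1}W\big]. \tag{1}
$$
All iterates are states, since the posterior covariances of $w$ are positive definite.

With $K=\Phi\Sigma\Phi^\top$, define the nonnegative loss
$$
\begin{aligned}
\ell_\Theta&=z^\top\mathbf C_\Theta^{-1}z+\log\det\mathbf C_\Theta-1\\
&=(y-\Phi\mu)^\top(K+I)^{-1}(y-\Phi\mu)+\log\det(K+I).
\end{aligned}
$$
Define $\ell_*\ge0$ in the same way from $\mathbf C_*$. By the monotonicity of EM, $P_S\ell_{\Theta_s}$ is nonincreasing in $s$.

For positive definite matrices, let
$$
\mathcal K(A,B)=\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A).
$$
Then $P(\ell_\Theta-\ell_*)=P\mathcal K(\mathbf C_*,\mathbf C_\Theta)$, which is twice the regret of the working model. If $A,B\asymp I$, then $\mathcal K(A,B)\asymp\|A-B\|_F^2$. Since $x-1-\log x\ge(x-2)_+/2$,
$$
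\operatorname{tr}(\Theta-2I)_+\le2\mathcal K(\Theta,I). \tag{2}
$$

Finally, set
$$
F_\Theta(x)=\big(\mu^\top\phi(x),\ \Sigma^{1/2}\phi(x)\big),\qquad v(\Theta)=1+\sup_x|F_\Theta(x)|^2 .
$$
We always have $\|\mathbf C_\Theta\|\lesssim v(\Theta)$. If $v(\Theta)\lesssim1$, then $\mathbf C_\Theta\asymp I$.

### A.2 One EM Step

Fix a state $\Theta$ and a comparator state $\bar\Theta$, and write $\bar{\mathbf C}=\mathbf C_{\bar\Theta}$. Factor $\Theta=TT^\top$ and $\mathbf C_\Theta=UU^\top$, where
$$
T=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix},\qquad
U=\begin{pmatrix}1&0\\ \Phi\mu&(K+I)^{1/2}\end{pmatrix}.
$$
Then $V=U^{-1}WT=\operatorname{diag}(1,V_0)$, with $\|V_0\|^2=1-\|K+I\|^{-1}$. Define
$$
A=T^{-1}\bar\Theta T^{-\top},\quad Y=U^{-1}\bar{\mathbf C}U^{-\top},\quad E=Y-I=V(A-I)V^\top,\quad e=\|E\|_P .
$$
Because $VV^\top\preceq I$,
$$
VAV^\top\preceq Y. \tag{3}
$$

With infinitely many datasets from the comparator, EM would move $\Theta$ to $TB_\circ T^\top$, where
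$$
B_\circ=I+\Delta_\circ,\qquad \Delta_\circ=P[V^\top EV].
$$
Note that $\operatorname{tr}[(A-I)\Delta_\circ]=e^2$. This is the first-order gain in the potential. The next lemma shows that the second-order cost is strictly smaller.

**Lemma 4.** *Suppose $P\ell_\Theta\lesssim1$ and $\bar{\mathbf C}\asymp I$. Then $P\operatorname{tr}Y\lesssim1$, $B_\circ\asymp I$, and*
$$
\|B_\circ^{-1/2}\Delta_\circ A^{1/2}\|_F\le(1-c)\,e .
$$

*Proof.* We have $P\operatorname{tr}Y\lesssim P\operatorname{tr}(\mathbf C_\Theta^{-1}\mathbf C_*)\le1+P\ell_\Theta\lesssim1$. By Markov's inequality, $\log\det(K+I)\lesssim1$ with probability at least $1/2$. Hence
$$
\Omega:=I-P[V^\top V]\succeq c\operatorname{diag}(0,I).
$$

Let $u_0$ be the first coordinate vector. We have $B_\circ=\Omega+P[V^\top YV]\preceq CI$, $\Omega u_0=0$ and $u_0^\top B_\circ u_0=1$. Write $|u|_\circ^2=u^\top B_\circ u$. For $u=\alpha u_0+u'$ with $u'\perp u_0$,
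$$
|u'|_\circ^2\lesssim|u'|^2\lesssim u^\top\Omega u\le|u|_\circ^2,\qquad
|\alpha|\le|u|_\circ+|u'|_\circ .
$$
Thus $B_\circ\asymp I$. If $u$ is $B_\circ$-orthogonal to $u_0$, then $|u|_\circ\le|u'|_\circ$. In that case $u^\top\Omega u\ge c_1|u|_\circ^2$ for a constant $c_1\in(0,1)$.

Extend $u_0$ to a $B_\circ$-orthonormal basis $(u_l)$ that diagonalizes the form $\Omega$. The functions $\chi_l=Y^{1/2}Vu_l$ are then orthogonal in $L^2(P)$. They satisfy $P|\chi_0|^2=1$ and $P|\chi_l|^2\le1-c_1$ for $l\ge1$.

Put $\Gamma=A^{1/2}V^\top EY^{-1/2}$. Then $P[\Gamma\chi_l]=A^{1/2}\Delta_\circ u_l$, and (3) gives $\|\Gamma\|_P\le e$. Bessel's inequality, applied to each row of $\Gamma$, yields
$$
\|B_\circ^{-1/2}\Delta_\circ A^{1/2}\|_F^2=\sum_l|P[\Gamma\chi_l]|^2\le(1-c_1)e^2+c_1|A^{1/2}\Delta_\circ u_0|^2. \tag{4}
$$

The last term comes from the mean update. To bound it, write
$$
E=\begin{pmatrix}0&b^\top\\ b&E_1\end{pmatrix},\qquad p=P|b|^2,\qquad q=\|E_1\|_P,
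$$
so that $e^2=2p+q^2$. Since $Y\succeq0$, we have $bb^\top\preceq I+E_1$. Hence $p\le\min(1+q,C_1)$ for a constant $C_1\geq 1$. By (3) and Cauchy–Schwarz,
$$
|A^{1/2}\Delta_\circ u_0|^2\le\Big(P\big[|b|(1+\|E_1\|)^{1/2}\big]\Big)^2\le p(1+q)=e^2-(p+q^2-pq).
$$

If $q\le1/2$ or $q\ge2C_1$, then $p+q^2-pq\ge e^2/4$. In the remaining range $e^2\lesssim1$. There, $p+q^2-pq\ge q^2\ge1/4$ when $q\le1$, and $p+q^2-pq\ge q^2-(q+1)(q-1)=1$ when $q\ge1$. So $p+q^2-pq\ge ce^2$ in all cases, and (4) finishes the proof. ∎

The actual step is $\Theta_+=TBT^\top$, where $B=I+\Delta$ and $\Delta=T^\top GT$, with $G$ as in (1). Define its second-order cost and its sampling error by
$$
Q=\|B^{-1/2}\Delta A^{1/2}\|_F^2,\qquad
\Xi=(P_S-P)\big[V^\top(U^{-1}zz^\top U^{-\top}-I)V\big].
$$

**Lemma 5.** *Under the hypotheses of Lemma 4, there is a constant $\epsilon_0>0$ with the following property. Let $a(X)=\|\bar{\mathbf C}-\mathbf C_*\|_F$, and suppose that for some $\delta>0$,*
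$$
Pa^2\lesssim\delta^2,\qquad\sup a\le\epsilon_0,
$$
$$
\|\Xi\|\le\epsilon_0,\qquad\|\Xi A^{1/2}\|_F\le\delta,\qquad|\operatorname{tr}[(A-I)\Xi]|\le\delta(e+\delta).
$$
*Then $\mathcal K(\bar\Theta,\Theta)-\mathcal K(\bar\Theta,\Theta_+)\ge c(e^2+Q)-C\delta^2$.*

*Proof.* Using $B^{-1}=I-\Delta+\Delta B^{-1}\Delta$ and $\log\det B\le\operatorname{tr}\Delta$,
$$
\mathcal K(\bar\Theta,\Theta)-\mathcal K(\bar\Theta,\Theta_+)=\operatorname{tr}[A(I-B^{-1})]-\log\det B\ge\operatorname{tr}[(A-I)\Delta]-Q. \tag{5}
$$

Write $\Delta=\Delta_\circ+\Xi'+\Xi$, where $\Xi'=P[V^\top U^{-1}(\mathbf C_*-\bar{\mathbf C})U^{-\top}V]$. We have $\|U^{-1}\|^2\lesssim\|Y\|\le1+\|E\|_F$. Together with (3), the bound $P\|Y\|\lesssim1$ and Cauchy–Schwarz, this gives
$$
\begin{aligned}
\|\Xi'\|&\lesssim P[\|Y\|a]\lesssim\epsilon_0,\\
\|\Xi'A^{1/2}\|_F&\lesssim P[\|Y\|^{3/2}a]\lesssim\delta+\epsilon_0e,\\
|\operatorname{tr}[(A-I)\Xi']|&\lesssim P[\|E\|_F\|Y\|a]\lesssim\delta e+\epsilon_0e^2 .
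\end{aligned}
$$
In particular $B\succeq(1-C\epsilon_0)B_\circ$. For small $\epsilon_0$, Lemma 4 now implies
$$
\sqrt Q\le(1-c/2)e+C\delta,\qquad
\operatorname{tr}[(A-I)\Delta]\ge(1-C\epsilon_0)e^2-C\delta(e+\delta).
$$
Insert these bounds in (5), apply Young's inequality, and use $Q\lesssim e^2+\delta^2$. ∎

### A.3 A Comparator and a Smoothness Class

Set
$$
\kappa=\frac{2\nu}{D}>1,\qquad N_t=(t+1)^\theta,\qquad\delta_t^2=\frac{N_t}{t+1}=N_t^{-\kappa},\qquad r_t=\delta_t^{-2/(2\kappa+1)}.
$$
Then $1/\theta=\kappa+1$, $\ \delta_t\sqrt{r_t}=r_t^{-\kappa}$, and $\sum_{s\le t}\delta_s^2\lesssim N_t$.

Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil\nu+D/2\rceil$ on the $d_j=2^{jD}$ dyadic cubes of side $2^{-j}$. It acts on vector-valued functions coordinatewise, and $\Pi_{-1}=0$.

We use three standard facts about $h\in H$. The Bramble–Hilbert and Gagliardo–Nirenberg inequalities give
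$$
\|h-\Pi_jh\|_2^2\lesssim d_j^{-\kappa-1}\|h\|_H^2,\qquad
\|h\|_\infty^2\lesssim t^{\theta-1}\big(\|h\|_H^2+t\|h\|_2^2\big)\quad(t\ge1). \tag{6}
$$
For finite $Z'$ with fill distance below a constant, the sampling inequality of Wendland & Rieger (2005) gives
$$
\|h\|_2\lesssim h_{Z'}^{\nu+D/2}\|h\|_H+\max_{Z'}|h|,\qquad
\|h\|_\infty\lesssim h_{Z'}^{\nu}\|h\|_H+\max_{Z'}|h|. \tag{7}
$$

The map $w\mapsto w^\top\phi$ is an isometry from $\mathbb R^M$ into $H$. Let $\Lambda_j=\int(\phi-\Pi_j\phi)(\phi-\Pi_j\phi)^\top$ and $\Lambda=\Lambda_{-1}$. Each $\Lambda_{j-1}-\Lambda_j$ is positive semidefinite of rank $O(d_j)$. So (6) implies
$$
\|\Lambda_j\|\lesssim d_j^{-\kappa-1},\qquad\operatorname{tr}\Lambda_j\lesssim d_j^{-\kappa},\qquad\lambda_i(\Lambda)\lesssim i^{-1/\theta}. \tag{8}
$$

Call a state *$t$-regular* if
$$
v(\Theta)\lesssim1,\qquad\mathcal K(\Theta,I)\lesssim N_t,\qquad\|\mathbf C_\Theta-\mathbf C_*\|_P\lesssim\delta_t .
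$$

**Lemma 6.** *If $t$ exceeds a constant and $h_Z\le Lt^{-1/(2\nu+D)}$, there is a $t$-regular state $\bar\Theta$ with $\sup_X\|\bar{\mathbf C}-\mathbf C_*\|_F\lesssim t^{\theta-1/2}$.*

*Proof.* Let $f_t$ attain the infimum in (A2). By (6), $\mathbb E\|f_{2t}-f_t\|_\infty^2\lesssim t^{2\theta-1}$. Summing the root mean square norms dyadically gives $\mathbb E\|f-f_t\|_\infty^2\lesssim t^{2\theta-1}$.

Let $g=w^\top\phi$ be the $H$-orthogonal projection of $f_t$ onto the span of the coordinates of $\phi$. It agrees with $f_t$ on $Z$, so (7) gives
$$
\mathbb E|w|^2\lesssim N_t,\qquad\mathbb E\|f-g\|_2^2\lesssim\delta_t^2,\qquad\mathbb E\|f-g\|_\infty^2\lesssim t^{2\theta-1}.
$$
Take $\bar\mu=\mathbb Ew$ and $\bar\Sigma=\operatorname{Cov}(w)+(I+t\Lambda)^{-1}$. By (8),
$$
\mathcal K(\bar\Theta,I)\le\mathbb E|w|^2+\log\det(I+t\Lambda)\lesssim N_t .
$$

By (6), $\phi(x)^\top(I+t\Lambda)^{-1}\phi(x)\lesssim\delta_t^2$. Both $f(x)$ and $g(x)$ have bounded second moments. Hence $v(\bar\Theta)\lesssim1$ and
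$$
\|\bar{\mathbf C}-\mathbf C_*\|_F\lesssim\delta_t^2+\sum_a\big(\mathbb E_f(f-g)(x_a)^2\big)^{1/2}.
$$
The two remaining bounds follow, using the upper density bound in (A3). ∎

For $0\le s\le t$ and $R\ge1$, let $\mathcal C_{s,t}(R)$ be the set of continuous maps $F:\mathcal X\to\ell^2$ such that $\sup|F|^2\le R$ and, for all $j\ge0$,
$$
\|F-\Pi_jF\|_2^2\le R\beta_j,\qquad\beta_j=d_j^{-\kappa}+\min\big(r_s^{-\kappa},\,N_td_j^{-\kappa-1}\big).
$$
This class does not depend on $Z$. It contains $\mathcal C_{\tau,\tau}(R)$ whenever $s\le\tau\le t$.

**Lemma 7.** *If $\Theta$ is $t$-regular, then $F_\Theta\in\mathcal C_{t,t}(C)$.*

*Proof.* Write $F=F_\Theta$. By (2) and (8),
$$
\|F-\Pi_jF\|_2^2=\operatorname{tr}[(\Sigma+\mu\mu^\top)\Lambda_j]\lesssim d_j^{-\kappa}+N_td_j^{-\kappa-1}.
$$

For a second bound, put $g(x,x')=\langle F(x),F(x')\rangle$ and let $\pi_j$ be the integral kernel of $\Pi_j$. Then
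$$
\|F-\Pi_jF\|_2^2=\int g(x,x)\,dx-\iint g\,\pi_j .
$$
With $g_*=k+m\otimes m$ in place of $g$, the right side equals $\mathbb E\|f-\Pi_jf\|_2^2$. This is $O(d_j^{-\kappa})$, by (6) and by (A2) at $t=d_j^{\kappa+1}$.

By (A3) and regularity, $g-g_*$ has $L^2$ norm $O(\delta_t)$ both on the diagonal and on the band. Once $j$ exceeds a constant, $\pi_j$ is supported in the band, and $\|\pi_j\|_2\lesssim\sqrt{d_j}$. Therefore
$$
\|F-\Pi_jF\|_2^2\lesssim d_j^{-\kappa}+\delta_t\sqrt{d_j}.
$$
For the remaining $j$, the same bound holds because $F$ is bounded.

The right side is $O(d_j^{-\kappa})$ when $d_j\le r_t$, and the left side is nonincreasing in $j$. So the left side is $O(d_j^{-\kappa}+r_t^{-\kappa})$ for all $j$. Take the smaller of the two bounds. ∎

### A.4 Uniform Deviations

Let $\mathcal G_{s,t}(R)$ consist of the functions $X\mapsto\langle F(x_a),F'(x_b)\rangle$ with $F,F'\in\mathcal C_{s,t}(R)$ and $1\le a,b\le n$.

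**Lemma 8.** *For each $R$ there is $C_R$ such that, for large $S$, the following holds with probability at least $1-1/(2S)$. Let $0\le s\le t\le S/\log^9S$. Let $\Theta$ be any state, on any reference set, with $F_\Theta\in\mathcal C_{s,t}(R)$. Let $\Gamma$ be any square matrix of order $n+1$ with entries in $\mathcal G_{s,t}(R)$. With $\mathbf C=\mathbf C_\Theta$ and $\eta=C_R\delta_t/\sqrt{\log S}$,*
$$
\big|(P_S-P)\operatorname{tr}[\Gamma\mathbf C^{-1}(zz^\top-\mathbf C)\mathbf C^{-1}]\big|\le\eta\big(\|\Gamma\|_P+\|\mathbf C-\mathbf C_*\|_P+\delta_s\big), \tag{9}
$$
$$
|(P_S-P)(\ell_\Theta-\ell_*)|\le\eta\big(\|\mathbf C-\mathbf C_*\|_P+\delta_s\big). \tag{10}
$$

*Proof.* Constants in this proof may depend on $R$. Fix $s,t$, and write $N=N_t$ and $\mathcal G=\mathcal G_{s,t}(R)$. Note that $\sqrt{N/S}\le\delta_t\le\delta_s$. For independent standard normals $\gamma_l$, define
$$
\mathfrak w(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}\Big|\frac1S\sum_l\gamma_lg(X_l)\Big|.
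$$

*Step 1: a decomposition.* We show that $\mathcal G\subset\mathcal V+\mathcal R$, where $\mathcal V$ is a linear space and
$$
\dim\mathcal V\lesssim N\log^2S,\qquad\mathfrak w(\mathcal R)\lesssim\delta_s\sqrt{N/S}\,\log^3S. \tag{11}
$$

It suffices to treat one pair $(a,b)$. Let the vector $\psi_j$ list an orthonormal basis of the range of $\Pi_j-\Pi_{j-1}$, so that $|\psi_j(x)|^2\lesssim d_j$. Expanding $F$ and $F'$ gives
$$
\langle F(x_a),F'(x_b)\rangle=\sum_{i,j}\psi_i(x_a)^\top A_{ij}\psi_j(x_b),
$$
where $A_{ij}$ has nuclear norm $O(\sqrt{\beta_i\beta_j})$. The series converges uniformly because $\kappa>1$. By symmetry, consider only $i\le j$.

Suppose $d_j\le N$, and put $\varrho=\min(d_i,\beta_i\beta_j/\delta_s^2)$. If $d_i>r_s$, then $\varrho\lesssim r_s^{-2\kappa}/\delta_s^2=r_s$. So in every case $\varrho\lesssim\min(d_i,r_s)$, which implies $\beta_i\lesssim\varrho^{-\kappa}$. Also $\beta_j/\delta_s^2\lesssim(N/d_j)^{\kappa+1}$. Consequently
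$$
\varrho\lesssim\varrho^{-\kappa}(N/d_j)^{\kappa+1},\qquad\text{that is,}\qquad\varrho\,d_j\lesssim N .
$$

If $\varrho=d_i$, assign the block to $\mathcal V$. It has dimension $O(N)$, and there are $O(\log^2S)$ such blocks. Assign all other blocks to $\mathcal R$. They satisfy
$$
\beta_i\beta_jd_j\lesssim
\begin{cases}\delta_s^2N,&d_j\le N,\\ d_j^{1-\kappa}\le\delta_s^2N\,(N/d_j)^{\kappa-1},&d_j>N.\end{cases} \tag{12}
$$

We use two matrix inequalities (Tropp, 2015, Theorems 4.1.1 and 5.1.1). For fixed matrices $O_l$ with both dimensions at most $d$,
$$
\mathbb E\Big\|\sum\gamma_lO_l\Big\|\lesssim\sqrt{\log2d}\,\max\Big(\Big\|\sum O_lO_l^\top\Big\|,\Big\|\sum O_l^\top O_l\Big\|\Big)^{1/2}.
$$
For independent positive semidefinite $d\times d$ matrices of norm at most $u$, the expected norm of their sum is $O(\|\text{mean of the sum}\|+u\log2d)$.

The second inequality and (A3) give $\mathbb E\|\sum_l\psi_i(x_{la})\psi_i(x_{la})^\top\|\lesssim S+(i+1)d_i$. The first, with $|\psi_j|^2\lesssim d_j$, then gives
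$$
\mathbb E\Big\|\frac1S\sum_l\gamma_l\psi_i(x_{la})\psi_j(x_{lb})^\top\Big\|\lesssim(j+1)\Big(\sqrt{d_j/S}+\sqrt{d_id_j}/S\Big).
$$
Only marginal densities were used, so this includes the case $a=b$.

Multiply by $\sqrt{\beta_i\beta_j}$ and sum over the blocks of $\mathcal R$. By (12), the first terms total $O(\delta_s\sqrt{N/S}\log^3S)$. The second terms total at most
$$
\frac1S\Big(\sum_j(j+1)\sqrt{\beta_jd_j}\Big)^2\lesssim\frac{N\log^2S}{S}.
$$
Duality of the nuclear and operator norms proves (11).

*Step 2: localization.* Fix a bounded function $g_0$, and let $\mathcal H_\rho=\{g-g_0:g\in\mathcal G,\ \|g-g_0\|_P\le\rho\}$.

Given the inputs, split $\gamma\in\mathbb R^S$ into its projection onto the evaluations of $\mathcal V+\mathbb Rg_0$ and the orthogonal remainder. The remainder sees only the $\mathcal R$-component of $g$. By Jensen's inequality, it contributes at most $\mathfrak w(\mathcal R)$. Hence
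$$
\mathfrak w(\mathcal H_\rho)\le\Big(\frac{1+\dim\mathcal V}{S}\,\mathbb E\sup_{h\in\mathcal H_\rho}P_Sh^2\Big)^{1/2}+\mathfrak w(\mathcal R).
$$
The class is uniformly bounded, so symmetrization and contraction give $\mathbb E\sup P_Sh^2\le\rho^2+C\mathfrak w(\mathcal H_\rho)$. Solving the resulting inequality,
$$
\mathfrak w(\mathcal H_\rho)\lesssim(\rho+\delta_s)\sqrt{N/S}\,\log^3S. \tag{13}
$$

*Step 3: concentration.* The rows of $WT$ are $u_0^\top$ and $F_\Theta(x_a)^\top$. So the entries of $\mathbf C-\operatorname{diag}(0,I)$ lie in $\mathcal G$. Also $\mathbf C\asymp I$.

The integrands in (9) and (10) are affine in $zz^\top$ with bounded coefficients. Replace $zz^\top$ by $zz^\top\mathbf 1\{|z|^2\le C\log S\}$. By (A1), this changes expectations by $O(S^{-2})$. With probability at least $1-S^{-2}$, it changes no observed term.

The truncated integrands vanish at $(\mathbf C,\Gamma)=(\mathbf C_*,0)$. They are bounded by $O(\log S)$ and are $O(\log S)$-Lipschitz in $(\mathbf C,\Gamma)$. Restrict to $\|\Gamma\|_P+\|\mathbf C-\mathbf C_*\|_P\le\rho$. Symmetrization, the Sudakov–Fernique inequality and (13), applied to each entry, bound the expected supremum of the deviation by
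$$
C(\rho+\delta_s)\sqrt{N/S}\,\log^4S. \tag{14}
$$

For functions bounded by $u$ with variances at most $\varsigma^2$, Talagrand's inequality bounds the supremum by $C(\mathbb E\sup+\varsigma\sqrt{x/S}+ux/S)$ with probability at least $1-e^{-x}$ (Boucheron et al., 2013, Chapter 12). Here $u\lesssim\log S$ and $\varsigma\lesssim\rho\log S$. With $x=5\log S$, the extra terms are absorbed in (14).

Take a union bound over $s$, $t$ and dyadic $\rho$ between $\delta_s$ and a constant. Finally, $\sqrt{N/S}\log^4S\lesssim\delta_t/\sqrt{\log S}$. ∎

### A.5 Proof of Theorem 1

By (A1) and Bernstein's inequality, $P_S\ell_{\Theta_0}\lesssim1+P_S|y|^2\lesssim1$ with probability at least $1-1/(2S)$. Work on this event. At every step, $B\preceq(1+P_Sz^\top\mathbf C_s^{-1}z)I$. Monotonicity of EM therefore gives
$$
P_S\ell_{\Theta_s}\lesssim1,\qquad\Theta_{s+1}\preceq C\Theta_s\qquad\text{for all }s. \tag{15}
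$$

We prove by induction that $F_{\Theta_t}\in\mathcal C_{t,t}(R)$ for all $t$ allowed by the theorem. Note that the condition on $h_Z$ at time $t$ implies the same condition at all earlier times.

The constants are chosen in the order $t_0$, $R$, $S_0$. **In Steps 1–5, the implicit constants do not depend on $t_0$ or $R$.** For $t\le t_0$, the claim follows from (8) and (15) once $R$ is large in terms of $t_0$.

Let $t>t_0$ and assume the claim at all earlier times. By (15), $F_{\Theta_t}\in\mathcal C_{t,t}(CR)$. Write $N=N_t$ and $\delta=\delta_t$, and take $\bar\Theta$ from Lemma 6. Let $E_s,e_s,Q_s$ be the quantities of Section A.2 at $\Theta_s$, and put
$$
\bar e_s^2=P\min(1,\|E_s\|_F^2).
$$
Since $\bar{\mathbf C}-\mathbf C_s=UE_sU^\top$,
$$
\|\mathbf C_s-\bar{\mathbf C}\|_F\lesssim v(\Theta_s)\min(1,\|E_s\|_F). \tag{16}
$$

*Step 1: the sampling errors are small.* By Lemma 7 and the induction hypothesis, $\mathcal C_{s,t}(CR)$ contains $F_{\bar\Theta}$ and each $F_{\Theta_\tau}$ with $s\le\tau\le t$. It also contains the constant map $u_0$. After enlarging $C$, it contains concatenations of two of these maps and their images under linear contractions. Work on the event of Lemma 8 for these classes.

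We may then use $\Gamma=\mathbf C_\tau-\bar{\mathbf C}$ in (9). We may also use $\Gamma=WTOT^\top W^\top$ and $\Gamma=WTO\bar T^\top W^\top$ for any $\|O\|_F\le1$, where $T$ and $\bar T$ are the factors of $\Theta_s$ and $\bar\Theta$. Taking suprema over $O$ bounds $\|\Xi\|_F$ and $\|\Xi A^{1/2}\|_F$.

For $S\ge S_0(R)$, the factor $1/\sqrt{\log S}$ in $\eta$ absorbs every constant that depends on $R$. Using (16), we obtain at each step $s<t$
$$
\|\Xi\|\le\delta,\qquad\|\Xi A^{1/2}\|_F\le\delta,\qquad|\operatorname{tr}[(A-I)\Xi]|\le\delta(e_s+\delta_s). \tag{17}
$$
Likewise, for $s\le\tau\le t$,
$$
\big|(P_S-P)\operatorname{tr}[(\mathbf C_\tau-\bar{\mathbf C})\mathbf C_s^{-1}(zz^\top-\mathbf C_s)\mathbf C_s^{-1}]\big|\le\delta(\bar e_\tau+\bar e_s+\delta_s), \tag{18}
$$
$$
|(P_S-P)(\ell_{\Theta_s}-\ell_*)|\le\delta(\bar e_s+\delta_s). \tag{19}
$$

*Step 2: the total error is small.* By (15) and (19), $P\ell_{\Theta_s}\lesssim1$. Since $\theta<1/2$, Lemma 6 and (17) verify the hypotheses of Lemma 5 when $t_0$ is large, with $\delta_s$ in the role of $\delta$. Telescoping gives
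$$
\sum_{s<t}(e_s^2+Q_s)\lesssim\mathcal K(\bar\Theta,I)+\sum_{s<t}\delta_s^2\lesssim N. \tag{20}
$$

*Step 3: divergence from the base prior.* Inverting (1) gives
$$
\Theta_{s+1}^{-1}=\Theta_s^{-1}-G_s+\Upsilon_s,\qquad\Upsilon_s=T^{-\top}\Delta B^{-1}\Delta T^{-1}\succeq0,
$$
and $\operatorname{tr}(\bar\Theta\Upsilon_s)=Q_s$. Sum over $s<\tau$, where $\tau\le t$, and discard the terms $-\operatorname{tr}(\Theta_\tau\Upsilon_s)\le0$. This yields
$$
\begin{aligned}
\mathcal K(\Theta_\tau,I)+\mathcal K(\bar\Theta,\Theta_\tau)-\mathcal K(\bar\Theta,I)
&=\operatorname{tr}[(\Theta_\tau-\bar\Theta)(I-\Theta_\tau^{-1})]\\
&\le\sum_{s<\tau}\big(\operatorname{tr}[(\Theta_\tau-\bar\Theta)G_s]+Q_s\big).
\end{aligned} \tag{21}
$$

Each trace in the sum is the empirical average of the integrand in (18). With $a$ as in Lemma 5, the bound $\|\mathbf C_s^{-1}\|\lesssim1+\|E_s\|_F$ gives
$$
\|\mathbf C_s^{-1}(\mathbf C_*-\mathbf C_s)\mathbf C_s^{-1}\|_F\lesssim\|E_s\|_F+\|E_s\|_F^2+a .
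$$
Combining this with (16) at time $\tau$ and with (18),
$$
\operatorname{tr}[(\Theta_\tau-\bar\Theta)G_s]\lesssim v(\Theta_\tau)\big(\bar e_\tau^2+e_s^2+\delta_s^2\big).
$$
Now (20) and (21) give
$$
\mathcal K(\Theta_\tau,I)\lesssim v(\Theta_\tau)\big(N+t\bar e_\tau^2\big). \tag{22}
$$

*Step 4: if $\tau\le t$ and $\bar e_\tau\lesssim\delta$, then $\Theta_\tau$ is $t$-regular.* Whenever $\|E_\tau\|_F\le1/2$, we have $\mathbf C_\tau\preceq2\bar{\mathbf C}$, and so $|F_{\Theta_\tau}(x_1)|\le C$. The opposite event has probability at most $4\bar e_\tau^2$.

By (A3), the law of $x_1$ dominates a multiple of Lebesgue measure. Hence the set $\{|F_{\Theta_\tau}|>C\}$ has volume $O(\delta^2)$. Its complement therefore contains a finite set $Z'$ with $h_{Z'}\lesssim\delta^{2/D}$.

For a unit vector $u$, the function $\langle u,F_{\Theta_\tau}\rangle$ has squared $H$-norm at most $\|\Theta_\tau\|$. Apply (7) to it, and then use (2) and (22):
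$$
v(\Theta_\tau)\lesssim1+\delta^{2\kappa}\|\Theta_\tau\|\lesssim1+N^{1-\kappa^2}v(\Theta_\tau).
$$
Because $\kappa>1$, the last term can be absorbed when $t_0$ is large. Thus $v(\Theta_\tau)\lesssim1$. The other two conditions of regularity follow from (22) and (16).

*Step 5: the last iterate.* By (20), some $\tau\in[t/2,t)$ has $e_\tau\lesssim\delta$. By Step 4, $\Theta_\tau$ is $t$-regular, so $P(\ell_{\Theta_\tau}-\ell_*)\lesssim\delta^2$. Since $P_S\ell_{\Theta_t}\le P_S\ell_{\Theta_\tau}$, two applications of (19) give
$$
P\mathcal K(\mathbf C_*,\mathbf C_t)\lesssim\delta^2+\delta\bar e_t .
$$

Where $\mathcal K(\mathbf C_*,\mathbf C_t)\le1$, we have $\mathbf C_t\asymp I$ and $\|E_t\|_F^2\lesssim\mathcal K(\mathbf C_*,\mathbf C_t)+a^2$. Elsewhere, $\min(1,\|E_t\|_F^2)\le\mathcal K(\mathbf C_*,\mathbf C_t)$. Hence $\bar e_t^2\lesssim\delta^2+\delta\bar e_t$, and so $\bar e_t\lesssim\delta$.

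By Step 4, $\Theta_t$ is $t$-regular. By Lemma 7, $F_{\Theta_t}\in\mathcal C_{t,t}(R_0)$ for a constant $R_0$ independent of $R$. Choosing $R\ge R_0$ closes the induction.

*Conclusion.* For $t>t_0$, we have shown that $\mathbf C_t\asymp I$ and $\|\mathbf C_t-\mathbf C_*\|_P\lesssim\delta_t$. The reported kernel $k_t$ adds the positive semidefinite residual $k_0(x,x')-\phi(x)^\top\phi(x')$ to the working kernel. By (7),
$$
k_0(x,x)-|\phi(x)|^2=\sup\{h(x)^2:\|h\|_H\le1,\ h|_Z=0\}\lesssim h_Z^{2\nu}\lesssim\delta_t^2 .
$$
So both properties persist for the second-moment matrix of $\mathcal{GP}(m_t,k_t)$. This gives $\operatorname{Reg}(m_t,k_t)\lesssim\delta_t^2$. Reading off the entries, with $m_t$ and $m$ bounded, gives the other two bounds.

For $t\le t_0$, all three errors are bounded by a constant because of (15). ∎

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Tile $[1/2,1]^D$ by $N\asymp S^\theta$ cubes. Place in them rescaled copies $h_1,\dots,h_N$ of a smooth bump of height one. Let $g$ be a fixed smooth bump in $[0,1/2]^D$. Put $\delta^2=N^{-\kappa}\asymp N/S$ and
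$$
f_\omega=\epsilon\,\xi\Big(g+\delta\sum_b\omega_bh_b\Big),\qquad\xi\sim\mathcal N(0,1),\quad\omega\in\{\pm1\}^N .
$$
The function in parentheses has bounded supremum and $H^\nu$ norms. So (A1) and (A2) hold for a small constant $\epsilon$.

Any two of the resulting kernels differ by $O(\epsilon^2\delta)$ uniformly. The KL divergence between the corresponding laws of $S$ datasets is therefore $O(\epsilon^4N)$.

By the Varshamov–Gilbert bound, there are $2^{N/8}$ sign vectors that differ pairwise in at least $N/8$ places. For two of them, the terms $g\otimes h_b$ separate the kernels by at least $c\epsilon^4\delta^2$ in squared $L^2$ norm. All observation covariances are $\asymp I$ and $n$ is fixed. So the laws of one dataset are separated by at least $c\epsilon^4\delta^2$ in squared Hellinger distance.

For small $\epsilon$, Fano's inequality shows that every density estimator has worst-case squared Hellinger risk $\gtrsim\delta^2$. The KL divergence dominates the squared Hellinger distance, and $\delta^2\asymp S^{-2\nu/(2\nu+D)}$. ∎

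*Proof of Proposition 3.* Each loss is nonnegative, and it vanishes exactly when $\Phi\mu=y$ and $\Phi\Sigma\Phi^\top=0$. The vectors $\phi(z)$, $z\in Z$, form a basis of $\mathbb R^M$. So the unique maximizer has an interpolating mean and $\Sigma=0$.

Its kernel is the residual $k_0(x,x')-\phi(x)^\top\phi(x')$. By (A3), $h_Z\to0$ almost surely, so this kernel tends to zero uniformly by (7). Dropping the nonnegative mean term from the KL divergence gives
$$
\liminf_{S\to\infty}\operatorname{Reg}\ge\tfrac12\,\mathbb E_X\big[\operatorname{tr}K_X-\log\det(I+K_X)\big].
$$
The right side is positive, because $k$ is continuous and nonzero, and the law of $x_1$ dominates a multiple of Lebesgue measure. ∎
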